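# Optimal nonparametric inference for first-price auctions with unknown risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax uniform rate for the density of valuations in first-price auctions with symmetric independent private values when the bidders share an unknown concave utility function $U$. The number of bidders is bounded and varies exogenously, and there are no covariates and no binding reserve price. The density is bounded away from zero on a compact support and lies in a sufficiently large ball of functions with $R$ derivatives. With $L$ auctions the rate is $(\log L/L)^{R/(3R+3)}$, whereas the exponent under risk neutrality is $R/(2R+3)$. The exponent is $R/(2R+4)$ if the distribution function is uniformly strictly log-concave, and $R/(2R+3)$ if risk aversion is also bounded. Without log-concavity, the risk-neutral rate is attainable if the inverse of $U/U'$ has $R+1$ bounded derivatives, and fewer derivatives are not enough. Given the smoothness bounds, these rates are attained by confidence bands that are valid in finite samples.

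*JEL classification:* C14, D44

*Keywords:* First-price auctions; Risk aversion; Quantiles; Minimax rates; Confidence bands

## 1. Introduction

Guerre et al. (2000), GPV hereafter, showed that a density of valuations $f$ with $R$ derivatives can be estimated from $L$ first-price auctions at the uniform rate $(\log L/L)^{R/(2R+3)}$, and no faster. Marmer and Shneyerov (2012) and Ma et al. (2019) developed methods of inference for $f$. All of these results take the bidders to be risk neutral. This paper determines how well $f$ can be learned when their attitude to risk is unknown.

Our starting point is the quantile approach of Haile et al. (2003) and Marmer and Shneyerov (2012). Let $F$ and $Q$ be the distribution function (CDF) and the quantile function of valuations. Let $q_m$ be the quantile function of bids when each bidder has $m$ rivals. Under risk neutrality,
$$Q(\tau)=q_m(\tau)+\rho_m(\tau),\qquad \rho_m(\tau)=\frac{\tau q_m'(\tau)}{m},\tag{1}$$
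and the density is recovered from $f(v)=1/Q'(F(v))$. If the bidders have a concave utility function $U$, then (1) becomes
$$Q(\tau)=q_m(\tau)+\phi(\rho_m(\tau)),\tag{2}$$
where $\phi$ is the inverse of $U/U'$.

Marmer and Shneyerov assume that $Q$ does not depend on the number of bidders. Guerre et al. (2009) proved that this restriction identifies both $Q$ and $\phi$ when they are smooth. Risk neutrality is therefore not needed for identification in this model, and the question is how much precision is lost without it.

We work with a bounded, exogenous number of bidders, no covariates, no binding reserve price, and densities bounded away from zero on a compact support. For the classes in Table 1, with a sufficiently large smoothness bound, the minimax rates for $f$ and $F$ are $h_L^R$ and $h_L^{R+1}$, where
$$h_L=(\log L/L)^{1/(2R+2+k)}.\tag{3}$$

**Table 1.** Minimax rates. The classes are defined in Section 2.

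| | Valuations | Utility | $k$ | Exponent for $f$ |
|---|---|---|---|---|
| A | smooth, $\mathcal Q$ | any concave, $\mathcal U$; or bounded risk aversion, $\mathcal U_b$ | $R+1$ | $R/(3R+3)$ |
| B | smooth, $\mathcal Q$ | $\phi$ has $p\le R+1$ derivatives, $\mathcal U_p$ | $(R+1)/p$ | $\frac{R}{R+1}\cdot\frac{p}{2p+1}$ |
| C | also strictly log-concave CDF, $\mathcal Q_{lc}$ | any concave, $\mathcal U$ | $2$ | $R/(2R+4)$ |
| D | also strictly log-concave CDF, $\mathcal Q_{lc}$ | bounded risk aversion, $\mathcal U_b$ | $1$ | $R/(2R+3)$ |

In row A the rate for $F$ is $(\log L/L)^{1/3}$ however large $R$ is. Row B gives the GPV rate exactly when $p=R+1$, which is the order of smoothness used by Guerre et al. (2009). Row D gives the GPV rate even though the density of bids need not be differentiable. A single confidence band is valid for every concave utility function and has the optimal width in rows A, C and D simultaneously.

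To see where $k$ comes from, add to $Q$ a bump of width $h$ and height $h^{R+1}$. In (2), it can be cancelled by bumps in $\phi$, placed at the values that the functions $\rho_m$ take under it. A trace then remains only where auctions of another size pass through the same values of $\rho$. If $\rho_m$ moves by only $h^k$ under the bump, the trace can have width $h^k$. It is detectable only when $Lh^{2R+2+k}$ is at least of order $\log L$.

The upper bounds require showing that nothing worse can happen. We cannot linearize (2), because $U$ may have kinks and $\rho_m$ may be discontinuous and nonmonotone. Instead, we use the concavity of $\log U$ to bound local averages of the difference between two candidates for $\phi$. We then carry these bounds down to the lowest valuation. The descent is the idea behind the identification proof of Guerre et al. (2009). We show that it contracts geometrically, uniformly over all concave utility functions.

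The closest earlier work is Zincenko (2018), who proposes sieve estimators of the utility function and of $f$ and derives uniform convergence rates under smoothness conditions. Kim (2015) estimates the utility function by a contraction mapping. To our knowledge, minimax rates for this model were not previously available. Campo et al. (2011) study optimal estimation with a parametric utility function, and Gimenes and Guerre (2022) estimate constant relative risk aversion by quantile methods. Lu and Perrigne (2008) use additional data from ascending auctions.

Section 2 describes the model. Section 3 gives the stability result, the confidence bands and the estimator. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2. Definitions

The econometrician observes the bids $\{b_{il}:l=1,\dots,L;\ i=1,\dots,n_l\}$. We condition on the numbers of bidders $n_l$. Fix integers $R\ge1$ and $\bar n\ge3$ and a number $M\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $(R,M,\bar n)$ and may change from line to line. The uniform norm is $\|\cdot\|$.

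Let $\mathcal Q$ be the set of $Q\in C^{R+1}[0,1]$ such that
$$0\le Q(0)\le M,\qquad Q'\ge1/M,\qquad \|Q^{(i)}\|\le M\quad(1\le i\le R+1).$$
Up to the values of the constants, this says that $f$ is bounded away from zero and has $R$ bounded continuous derivatives on its support. We use $f(v)=1/Q'(F(v))$ to extend $f$ by constants outside its support.

Write $a(\tau)=\tau Q'(\tau)$, which is $F/f$ evaluated at $Q(\tau)$. The CDF is log-concave if and only if $a$ is nondecreasing. Let
$$\mathcal Q_{lc}=\{Q\in\mathcal Q:\ a'\ge M^{-3}\}.$$
This class contains every member of $\mathcal Q$ with a nonincreasing density, since then $a'\ge Q'$. It also contains every member with a log-concave density, since then $Ff'/f\le f-f(Q(0))$, and so $a'\ge f(Q(0))/f^2$.

Let $\mathcal U$ be the set of continuous, strictly increasing, concave functions on $[0,\infty)$ with $U(0)=0$. Losses have negative utility. The function $W=\log U$ is strictly concave. Define $\phi(0)=0$ and
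$$\phi(r)=\arg\max_{s>0}\{W(s)-s/r\},\qquad r>0.$$
Thus $s=\phi(r)$ if and only if $1/r$ is a supergradient of $W$ at $s$.

The function $\phi$ is nondecreasing and 1-Lipschitz. Indeed, let $s_0=\phi(r_0)<s_1=\phi(r_1)$. The numbers $x_i=U(s_i)/r_i$ are supergradients of $U$, so $x_1\le x_0$ and
$$r_1\ge\frac{U(s_0)+x_1(s_1-s_0)}{x_1}\ge r_0+s_1-s_0 .$$
Conversely, any Lipschitz $\phi$ with $\phi(0)=0$ and $0<\inf\phi'\le\sup\phi'\le1$ arises from the utility function $U(s)=\exp\int_1^s dx/\phi^{-1}(x)$, which belongs to $\mathcal U$.

We use the following classes of utility functions.

- $\mathcal U_1=\mathcal U$.
- For integers $2\le p\le R+1$, $\mathcal U_p$ is the subset with $\phi\in C^p[0,M]$ and $|\phi^{(p)}|\le M$ on $[0,M]$.
- $\mathcal U_b$ is the subset with $\phi'\ge1/M$ a.e. on $[0,M]$. For twice differentiable $U$, this means that $-UU''/(U')^2\le M-1$ on the corresponding range.

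A pair $(Q,U)\in\mathcal Q\times\mathcal U$ is called a *structure*. An *equilibrium* is a symmetric Bayesian Nash equilibrium, without a binding reserve price, whose strategy is strictly increasing and absolutely continuous and has the lowest type bid her valuation.

**Assumption 1.**

(a) $2\le n_l\le\bar n$ for all $l$. There are integers $j<m$ such that at least $L/M$ auctions have $j+1$ bidders and at least $L/M$ have $m+1$ bidders.

(b) The valuations are i.i.d. across bidders and auctions, with quantile function $Q\in\mathcal Q$.

(c) All bidders have the utility function $U\in\mathcal U$ and bid in equilibrium.

Write $G_m$ for the CDF of bids with $m$ rivals, $S_m=Q-q_m$, and $y_m=m\rho_m=\tau q_m'$. Then
$$\tau S_m'=a-y_m\quad\text{a.e.}\tag{4}$$
Existence of equilibrium is classical for smooth $U$ (Maskin and Riley, 1984). We need bounds that are uniform over $\mathcal U$.

**Lemma 1.** *For every structure and every $1\le m<\bar n$ there is a unique equilibrium. Its quantile function is the unique nondecreasing, absolutely continuous a.e. solution of (2) with $q_m(0)=Q(0)$. The function $y_m$ has a right-continuous version, used from now on, for which $S_m=\phi(\rho_m)$ everywhere and the following hold.*

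*(a) $\tau/(2M)\le y_m(\tau)\le M\tau$, and the total variation of $y_m$ on $[0,t]$ is at most $2Mt$.*

*(b) Let $\theta_0=1-1/(4M^2\bar n)$. Then $\rho_m(\tau)\le\rho_j(\theta\tau)$ for all $1\le j<m$, $\tau<1$ and $\theta\in[\theta_0,1]$.*

*(c) If $Q\in\mathcal Q_{lc}$, then $y_m\le a$, and $\rho_m(\tau+x)-\rho_m(\tau)\ge cx^2$ for $0\le x\le1-\tau$. If also $U\in\mathcal U_b$, then $cx^2$ can be replaced by $cx$.*

## 3. Main results

Let $j<m$ be as in Assumption 1(a). Two structures are called *$\epsilon$-close* if
$$\Big|\sqrt{G_i(B)}-\sqrt{\tilde G_i(B)}\Big|\le\epsilon\quad\text{for all intervals }B\text{ and }i\in\{j,m\},$$
where $G_i(B)$ is the probability of $B$.

**Theorem 1.** *Let the structures $(Q,U)$ and $(\tilde Q,\tilde U)$ be $\epsilon$-close. Suppose that one of the following holds:*

*(a) $U,\tilde U\in\mathcal U_p$ and $k=(R+1)/p$, where $1\le p\le R+1$;*

*(b) $Q\in\mathcal Q_{lc}$ and $k=2$;*

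*(c) $Q\in\mathcal Q_{lc}$, $U\in\mathcal U_b$ and $k=1$.*

*Then, with $h=\epsilon^{2/(2R+2+k)}$,*
$$\|F-\tilde F\|\le Ch^{R+1},\qquad\|f-\tilde f\|\le Ch^R .$$

In (b) and (c), only one of the two structures is restricted. This lets a confidence band benefit from log-concavity without assuming it.

We obtain bands by projecting a distribution-free confidence set, as in Donoho (1988). The set is based on a scan over intervals of the kind studied by Rivera and Walther (2013). Let $\hat G_i$ be the empirical distribution of the $N_i$ bids made against $i$ rivals. For $\alpha\in(0,1)$, let $\mathcal C_p$ be the set of $(\tilde Q,\tilde U)\in\mathcal Q\times\mathcal U_p$ such that, for $i\in\{j,m\}$,
$$\sup_B\Big|\sqrt{\hat G_i(B)}-\sqrt{\tilde G_i(B)}\Big|<\frac{\sqrt{\log(4N_i^2/\alpha)}+2}{\sqrt{N_i}}.\tag{5}$$
The band for the density is $[\inf_{\mathcal C_p}\tilde f(v),\ \sup_{\mathcal C_p}\tilde f(v)]$.

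To define a measurable estimator, fix a sequence in $\mathcal Q\times\mathcal U_p$ whose pairs of bid CDFs are uniformly dense among all such pairs. Let $(\hat F,\hat f)$ be given by the first term that satisfies (5) with $\alpha=1/L$, or by the first term of the sequence if none does. The left side of (5) is continuous in $\tilde G_i$, so some term qualifies whenever $\mathcal C_p$ is nonempty.

**Theorem 2.** *Suppose that Assumption 1 holds and $U\in\mathcal U_p$, where $1\le p\le R+1$. Let $k=(R+1)/p$. One may instead take $k=2$ if $Q\in\mathcal Q_{lc}$, and $k=1$ if also $U\in\mathcal U_b$.*

*(a) For every $L\ge2$, on an event of probability at least $1-\alpha$, the set $\mathcal C_p$ contains $(Q,U)$, the band contains $f(v)$ for all $v$, and its width is everywhere at most $C(\log(L/\alpha)/L)^{R/(2R+2+k)}$.*

*(b) With $h_L$ as in (3), $\mathrm E\|\hat f-f\|\le Ch_L^R$ and $\mathrm E\|\hat F-F\|\le Ch_L^{R+1}$.*

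With $p=1$, the procedure uses the constants $R$ and $M$ and allows every $U\in\mathcal U$. The bounds hold on the whole support, without trimming.

## 4. Optimality

**Theorem 3.** *There is $M_0=M_0(R,\bar n)$ such that the following holds for $M\ge M_0$. Let $\mathcal M$ be any class of structures in Table 1, and let $k$ be the corresponding value. Under Assumption 1(b) and (c), for all large $L$ and any $n_1,\dots,n_L\in\{2,\dots,\bar n\}$,*
$$\inf_{\hat f}\ \sup_{\mathcal M}\ \Pr\Big(\sup_{v\in[Q(0),Q(1)]}|\hat f(v)-f(v)|\ge ch_L^R\Big)\ge\frac12,$$
*where the infimum is over all estimators. The same holds for $F$, with $h_L^{R+1}$ in place of $h_L^R$.*

Theorems 2 and 3 together establish Table 1, including the logarithmic factors. The lower bounds come from perturbations in the interior of the support. They allow all auction sizes up to $\bar n$ to be observed, so further variation in competition within this range does not improve the rates.

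## 5. Concluding remarks

Exogenous variation in the number of bidders can replace the assumption of risk neutrality. In the model studied here, the replacement has no cost in rate when utility is smooth enough, or when valuations are strictly log-concave and risk aversion is bounded. In the other cases of Table 1 it has a polynomial cost that no estimator can avoid.

Our procedures require a search over structures, and we make no claim that they can be computed efficiently. Covariates, binding reserve prices and limit distributions are not treated.

## Appendix. Proofs

### Proof of Lemma 1

We drop the subscript $m$.

*Characterization.* In equilibrium, a type $\tau>0$ has a positive payoff, because she can bid slightly above $Q(0)$. She maximizes $\pi(x)=m\log x+W(Q(\tau)-q(x))$ at $x=\tau$. Where $q'(\tau)$ exists, the two one-sided first-order conditions say that $1/\rho(\tau)$ is a supergradient of $W$ at $S(\tau)$. This is (2).

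Conversely, let $q$ be a strictly increasing, absolutely continuous solution of (2) with $q(0)=Q(0)$. For a.e. $x$ with $q(x)<Q(\tau)$,
$$\pi'(x)=q'(x)\big[1/\rho(x)-W'(Q(\tau)-q(x))\big].$$
By concavity of $W$, this is nonnegative for $x<\tau$ and nonpositive for $x>\tau$. Bids outside the range of $q$, and bids of at least $Q(\tau)$, are not profitable. Hence $q$ is an equilibrium.

*Uniqueness.* If $q$ and $\bar q$ solve (2), then a.e. on $\{q>\bar q\}$ we have $\phi(\rho)<\phi(\bar\rho)$, and so $q'<\bar q'$. Therefore $(q-\bar q)_+=0$, and by symmetry $q=\bar q$. The argument applies on every interval $[0,t]$.

*Existence and (a).* Take smooth $\phi_i\to\phi$ locally uniformly, with $0<\phi_i'\le1$. For a given $i$, let $y=a$ on $[0,1/i]$, and continue $y$ by
$$\tau\,\phi_i'(y/m)\,y'=m(a-y).\tag{6}$$
Where $y>M\tau$ we have $y'<0$, and where $y<\tau/(2M)$ we have $y'>1/(2M)$. So the solution exists on $[0,1]$ and satisfies the pointwise bounds in (a).

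Since $y'$ has the sign of $a-y$, we have $|a-y|'\le|a'|-|y'|$ a.e. on $[1/i,1]$. Hence $\int_0^t|y'|\le\int_0^t|a'|\le2Mt$.

By Helly's theorem, a subsequence converges pointwise as $i\to\infty$. Integrating (6) shows that the limit satisfies
$$\phi(y(\tau)/m)=\int_0^\tau\frac{a(x)-y(x)}{x}\,dx.$$
So does its right-continuous version, with the left limit taken at 1. Then $q(\tau)=Q(0)+\int_0^\tau y(x)\,dx/x$ solves (2), and (a) holds.

*Part (b).* Let $\Delta(\tau)=S_j(\theta\tau)-S_m(\tau)$ and $E=\{\tau>0:\rho_j(\theta\tau)\le\rho_m(\tau)\}$. By (4), a.e. on $E$,
$$\tau\Delta'=a(\theta\tau)-a(\tau)+m\rho_m(\tau)-j\rho_j(\theta\tau)\ge-2M(1-\theta)\tau+\frac{\tau}{2Mm}>0 .$$
Since $\{\Delta<0\}\subset E$ and $\Delta(0)=0$, we get $\Delta\ge0$. Then $E\subset\{\Delta=0\}$, where $\Delta'=0$ a.e., so $E$ is null. Right continuity gives (b).

*Part (c).* If $a'>0$, the solutions of (6) stay below $a$ and are nondecreasing. So is their limit. Put $d=y(\tau+x)-y(\tau)$. Since $\phi$ is 1-Lipschitz,
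$$d\ge S(\tau+x)-S(\tau)\ge\int_\tau^{\tau+x}(a-y)\ge\int_\tau^{\tau+x}\big(a(t)-a(\tau)-d\big)\,dt\ge\frac{x^2}{2M^3}-d .$$
This proves the first bound.

If also $U\in\mathcal U_b$, then $y$ is Lipschitz. With $\ell=a-y$, (4) gives $m\ell/\tau\le y'\le mM\ell/\tau$. Hence $\ell'\ge M^{-3}-mM\ell/\tau$. As $\ell(0)=0$, this gives $\ell\ge M^{-3}\tau/(1+mM)$, and so $y'\ge c$. ∎

### Two lemmas on close structures

Consider two $\epsilon$-close structures, with $\epsilon$ small. Put
$$D=Q-\tilde Q,\qquad\psi=\phi-\tilde\phi,\qquad T=[4\epsilon^2,1-4\epsilon^2].$$
The function $\psi$ is 1-Lipschitz, and $\psi(0)=0$.

Fix either of the two auction sizes and drop its subscript. We compare the two structures at equal bids. For $\tau\in T$, define
$$\sigma(\tau)=\tilde G(q(\tau)),\qquad\rho^*=\tilde\rho\circ\sigma,\qquad S^*=\tilde S\circ\sigma=\tilde\phi(\rho^*),\qquad z(\tau)=\log\frac{\sigma(\tau)}{\tau}.$$
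In Lemmas 2 and 3, the constants may also depend on a fixed $c_0\in(0,1)$.

**Lemma 2.** *(a) $|D(0)|\le M\epsilon^2$. On $T$, both $\rho$ and $\rho^*$ lie in $[c\tau,C\tau]$, and $|S-S^*-D|\le C\epsilon\sqrt\tau$.*

*(b) On $T$, $z'=(q'/m)(1/\rho^*-1/\rho)$ a.e., where $m$ is the number of rivals. For $\tau<t$ in $T$, $|z(t)-z(\tau)|\le C\epsilon\sqrt{t-\tau}/\tau$.*

*(c) Every interval $I\subset T\cap[c_0t,t]$ contains a point where $\rho^*-\rho\le Ct\epsilon/\sqrt{|I|}$ and a point where $\rho-\rho^*\le Ct\epsilon/\sqrt{|I|}$.*

**Proof.** Suppose that $q(0)<\tilde q(0)$. Closeness gives $G(\tilde q(0))\le\epsilon^2$, so $\tilde q(0)-q(0)\le M\epsilon^2$. The other case is symmetric.

Closeness on half-lines gives $|\sqrt\sigma-\sqrt\tau|\le\epsilon$ and $|\sqrt{1-\sigma}-\sqrt{1-\tau}|\le\epsilon$. On $T$, therefore,
$$0<\sigma<1,\qquad \tfrac14\le\sigma/\tau\le\tfrac94,\qquad|\sigma-\tau|\le3\epsilon\sqrt\tau .$$
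Thus $\tilde q(\sigma)=q(\tau)$ and $S-S^*=Q(\tau)-\tilde Q(\sigma)$. Together with Lemma 1(a), this proves (a).

The map $\sigma$ is bi-Lipschitz on $T$, with $\sigma'=q'/\tilde q'(\sigma)$ a.e. This gives the formula for $z'$. Let $e(\tau)=\sigma(\tau)-\tau$. Closeness on $[q(\tau),q(t)]$ and the Lipschitz bound on $\sigma$ give $|e(t)-e(\tau)|\le C\epsilon\sqrt{t-\tau}$. Hence
$$|z(t)-z(\tau)|\le C\Big|\frac{e(t)}t-\frac{e(\tau)}\tau\Big|\le\frac{C\epsilon\sqrt{t-\tau}}t+\frac{C\epsilon\sqrt\tau\,(t-\tau)}{t\tau}\le\frac{C\epsilon\sqrt{t-\tau}}\tau .$$

For (c), the average of $z'$ on $I$ is at most $C\epsilon/(t\sqrt{|I|})$ in absolute value. Moreover, $\rho-\rho^*=(m\rho\rho^*/q')z'$, and the factor in parentheses lies in $(0,Ct^2]$. ∎

Say that an interval $I$ *spans* $J=[r_0,r_1]$ if each of $\rho$ and $\rho^*$ takes on $I$ a value at most $r_0$ and a value at least $r_1$. Write
$$\langle\psi\rangle_J=\int_J\psi(r)\,r^{-2}dr\Big/\int_Jr^{-2}dr.$$

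**Lemma 3.** *Let a closed interval $I\subset T\cap[c_0t,t]$ span $J$. Then*
$$\min_ID-\beta\le\langle\psi\rangle_J\le\max_ID+\beta,\qquad\beta=C\Big(\frac{t\epsilon}{\sqrt{|J|}}+\frac{t^2\epsilon^2}{|J|^2}\Big).$$

**Proof.** Spanning implies $J\subset[ct,Ct]$, so $\epsilon\sqrt t\le Ct\epsilon/\sqrt{|J|}$. By Lemma 2(a), we may therefore replace $D$ by $S-S^*$.

Let $d=\max_I(S-S^*)$ and $X=\langle\psi\rangle_J-d$, and suppose that $X>0$. Put $s_0=\tilde\phi(r_0)+d$ and $s_1=\phi(r_1)$. Since $\phi$ and $\tilde\phi$ are nondecreasing and 1-Lipschitz,
$$0<X\le s_1-s_0\le X+|J|.\tag{7}$$
At a point where $\rho^*\le r_0$ we have $0<S\le s_0$. At a point where $\rho\ge r_1$ we have $S\ge s_1$.

*Step 1: duality.* By the envelope theorem, $\max_s\{W(s)-s/r\}$ has derivative $\phi(r)/r^2$. The point $s_1$ is optimal at $r_1$, and $s_0$ is feasible at $r_0$. Hence
$$\int_J\phi\,r^{-2}dr\le[W(s_1)-s_1/r_1]-[W(s_0)-s_0/r_0].$$
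For the function $\tilde W(\cdot-d)$, the point $s_0$ is optimal at $r_0$, and $s_1$ is feasible at $r_1$. Hence
$$\int_J(\tilde\phi+d)\,r^{-2}dr\ge[\tilde W(s_1-d)-s_1/r_1]-[\tilde W(s_0-d)-s_0/r_0].$$
Subtracting gives
$$\frac{cX|J|}{t^2}\le\int_{s_0}^{s_1}\big[W'(s)-\tilde W'(s-d)\big]\,ds.\tag{8}$$

*Step 2: change of variable.* Choose $[\tau_0,\tau_1]\subset I$ on which $S$ stays in $[s_0,s_1]$ and runs from one endpoint of that interval to the other. Suppose that $S(\tau_0)=s_0$. In the other case the same argument is run from right to left.

Let $\bar S(\tau)=\max_{[\tau_0,\tau]}S$. At a.e. point with $\bar S'>0$, we have $\bar S=S$, the function $W$ is differentiable at $S$, and $\tilde W$ is differentiable at $S-d$. At such a point $W'(S)=1/\rho$. Also $\tilde W'(S-d)\ge1/\rho^*$, because $S-d\le S^*$. Substituting $s=\bar S(\tau)$ and using Lemma 2(b), the right side of (8) is at most
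$$\int_{\tau_0}^{\tau_1}\Big(\frac1\rho-\frac1{\rho^*}\Big)\bar S'\,d\tau=-\int_{\tau_0}^{\tau_1}\omega z'\,d\tau,\qquad\omega=m\Big(\frac ay-1\Big)_+\mathbf 1\{S=\bar S\}.$$
Here we used $\omega=m\bar S'/q'$ a.e., which follows from (4). In particular, $\int\omega\le C(s_1-s_0)$.

*Step 3: bounding the integral.* By Lemma 1(a), $(a/y-1)_+$ has supremum and total variation at most $C$ on $I$. Each component of $\{S<\bar S\}$ contains a zero of this function, since $S$ decreases somewhere in the component. In any partition, the points that lie in a component can be moved to that zero. So the indicator does not increase the variation, and $\omega$, extended by zero, has total variation at most $C$.

By the coarea formula, for a.e. $x>0$ the set $\{\omega>x\}$ is, up to a null set, a union of $N(x)$ disjoint intervals, where $\int N(x)\,dx\le C$. Apply Lemma 2(b) to each interval, and then the Cauchy–Schwarz inequality twice:
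$$\Big|\int\omega z'\Big|\le\frac{C\epsilon}t\int_0^\infty\sqrt{N(x)\,|\{\omega>x\}|}\,dx\le\frac{C\epsilon}t\Big(\int\omega\Big)^{1/2}.$$
With (7) and (8), this gives $X|J|\le Ct\epsilon\sqrt{X+|J|}$. Considering $X\le|J|$ and $X>|J|$ separately yields $X\le\beta$.

For the lower bound, take $d=\min_I(S-S^*)$, $X=d-\langle\psi\rangle_J$, $s_0=\phi(r_0)$ and $s_1=\tilde\phi(r_1)+d$. If $X>0$, then (7) holds again. We have $d<S\le s_0$ where $\rho\le r_0$, and $S\ge s_1$ where $\rho^*\ge r_1$. Step 1 gives (8) with the sign of the integrand reversed. In Step 2 we now have $\tilde W'(S-d)\le1/\rho^*$, and Step 3 is unchanged. ∎

### Proof of Theorem 1

We have $\|F-\tilde F\|\le M\|D\|$ and $\|f-\tilde f\|\le C(\|D'\|+\|D\|)$. We use the Landau–Kolmogorov inequality in the following form: if $u$ and $u^{(p)}$ are bounded by $C$ on an interval of length at least $c$, then $\|u'\|\le C\|u\|^{1-1/p}$ on that interval. In particular,
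$$\|D'\|\le C\|D\|^{R/(R+1)}.\tag{9}$$
It therefore suffices to prove $\|D\|\le Ch^{R+1}$. Since $D$ is bounded, we may assume that $\epsilon$ is small.

Put
$$w=h^k,\qquad\delta=h^{R+1}=\epsilon/\sqrt w,\qquad\theta=(1+\theta_0)/2,\qquad A(t)=\max_{[0,t]}|D|.$$
Then $\delta\le w\le h$ and $\epsilon=o(\delta)$. In Lemma 3,
$$|J|\ge cw\sqrt t\quad\text{implies}\quad\beta\le C\delta\sqrt t.\tag{10}$$

In each case we show, for a suitable $\Xi\ge\delta+h\|D'\|$, that
$$|D(t)|\le A(\theta t)+Ct^{1/4}\,\Xi\qquad\text{for }h\le t\le1-4\epsilon^2.\tag{11}$$
This implies $A(t)\le\max\{A(h),\,A(\theta t)+Ct^{1/4}\Xi\}$. Iterating and summing the geometric series gives $A(1-4\epsilon^2)\le A(h)+C\Xi$. Since $A(h)\le M\epsilon^2+h\|D'\|$ and $4\epsilon^2\le h$, we obtain
$$\|D\|\le C\Xi.\tag{12}$$

*Case (a).* For $t\in[\theta h,\theta]$, define
$$\bar r(t)=\min\Big\{\sup_{[4\epsilon^2,t]}\rho_j,\ \sup_{[4\epsilon^2,t]}\rho_j^*\Big\},\qquad P(t)=\max_{[0,\bar r(t)]}|\psi| .$$
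Then $ct\le\bar r(t)\le Mt$. Let $P_1$ be the Lipschitz constant of $\psi$ on $[0,\bar r(\theta)]$, and put $\Xi=\delta+h\|D'\|+wP_1$.

We first bound $\psi$ in terms of $D$. Let $r<\bar r(t)$. If $r\le4w^2$, then $|\psi(r)|\le P_1r\le2wP_1\sqrt r$.

Otherwise $J=[r-w\sqrt r,r]$ lies in $[r/2,r]$. For $c_1$ small and $C_1$ large, the interval $[c_1r,\min(t,C_1r)]$ lies in $T$ and spans $J$ for size $j$. Indeed, both $\rho_j$ and $\rho_j^*$ are below $r/2$ up to $c_1r$. If $C_1r\le t$, both exceed $r$ at $C_1r$. If $C_1r>t$, each exceeds $r$ somewhere in the interval, by the definition of $\bar r(t)$.

Lemma 3 and (10), applied at a scale comparable to $r$, give $|\psi(r)|\le A(t)+C(\delta+wP_1)\sqrt r$. Hence
$$P(t)\le A(t)+C\sqrt t\,\Xi.\tag{13}$$

Next we bound $D$ in terms of $\psi$. Let $h\le t\le1-4\epsilon^2$. By Lemma 2(c), there is $\tau\in[t-h\sqrt t,t]$ with $\rho_m^*(\tau)\ge\rho_m(\tau)-C\delta\sqrt t$. By Lemma 2(a),
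$$D(\tau)\le\phi(\rho_m(\tau))-\tilde\phi(\rho_m^*(\tau))+C\epsilon\sqrt t\le\psi(\rho_m(\tau))+C\delta\sqrt t .$$
By Lemma 1(b), $\rho_j\ge\rho_m(\tau)$ throughout $[\theta_0\tau,\theta\tau]$. Lemma 2(c) on this interval then gives $\rho_m(\tau)\le\bar r(\theta t)+C\epsilon\sqrt t$. Since $\psi$ is 1-Lipschitz,
$$D(t)\le P(\theta t)+C\sqrt t\,\Xi .$$
The other half of Lemma 2(c) gives the same bound for $-D(t)$. With (13), this proves (11).

By (12) and (13), $Z=\max\{\|D\|,P(\theta)\}$ satisfies $Z\le C\Xi$. The Landau–Kolmogorov inequality gives $P_1\le CZ^{1-1/p}$. For $p=1$ this is the Lipschitz bound on $\psi$. Using (9), $h=\delta^{1/(R+1)}$ and $w=\delta^{1/p}$, we get
$$Z\le C\big(\delta+Z^{R/(R+1)}\delta^{1/(R+1)}+Z^{1-1/p}\delta^{1/p}\big).$$
If $Z>0$, dividing by $Z$ shows that $\delta/Z\ge c$. Thus $\|D\|\le C\delta$.

*Cases (b) and (c).* Put $\Xi=\delta+h\|D'\|$. Given $t\in[h,1-4\epsilon^2]$, let $x=ht^{1/4}$ and $I=[t-3x,t]\subset[t/2,t]$. By Lemma 1(c), $\rho_m$ is increasing. Let $J$ be the middle third of $[\rho_m(t-2x),\rho_m(t-x)]$. The same lemma gives
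$$|J|\ge cx^k\ge cw\sqrt t .$$
Since $k\le2\le2R$, we have $\epsilon\le h^{k+1}$. Therefore
$$\epsilon\sqrt t\le t\epsilon/\sqrt x\le\sqrt h\,x^k=o(|J|),$$
uniformly in $t$. Lemma 2(c), applied to the first and last thirds of $I$, now shows that $I$ spans $J$ for size $m$.

For small $c_1$, the interval $[c_1t,\theta t]$ spans $J$ for size $j$. At its left end, both $\rho_j$ and $\rho_j^*$ lie below $J$. On $[\theta_0t,\theta t]$ we have $\rho_j\ge\rho_m(t)$, and by Lemma 2(c) $\rho_j^*$ also lies above $J$ somewhere in that interval.

Two applications of Lemma 3 and (10) give
$$|D(t)-\langle\psi\rangle_J|\le3x\|D'\|+C\delta\sqrt t,\qquad|\langle\psi\rangle_J|\le A(\theta t)+C\delta\sqrt t .$$
This proves (11). As in case (a), (9) and (12) imply $\|D\|\le C\delta$. ∎

### Proof of Theorem 2

The bids of a given auction size are i.i.d. with a continuous CDF. To bound the left side of (5) at the true structure, we may therefore take them to be $N$ uniform variables on $[0,1]$.

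The Kullback–Leibler divergence between Bernoulli distributions with parameters $b$ and $b_0$ is at least $(\sqrt b-\sqrt{b_0})^2$. Chernoff's bound then gives, for each interval $B\subset[0,1]$,
$$\Pr\Big(\big|\sqrt{\hat G(B)}-\sqrt{|B|}\big|>x\Big)\le2e^{-Nx^2}.$$
Apply this with $x^2=\log(4N^2/\alpha)/N$ to the at most $N^2$ intervals whose endpoints are multiples of $1/N$. Every interval lies between two such intervals, the inner one possibly empty, whose lengths differ from its own by at most $2/N$. So the supremum in (5) is at most $x+\sqrt{2/N}$, except with probability $\alpha/2$.

Hence $(Q,U)\in\mathcal C_p$ with probability at least $1-\alpha$. On this event, every member of $\mathcal C_p$ is $\epsilon$-close to $(Q,U)$ with $\epsilon^2=C\log(L/\alpha)/L$. Theorem 1 gives (a). Part (b) follows by taking $\alpha=1/L$, because the losses are bounded by $M$ and $1/L\le Ch_L^{R+1}$. ∎

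### Proof of Theorem 3

Let $h=h_L$, $w=h^k$ and $\delta=\eta h^{R+1}$, where the small constant $\eta$ is chosen last. Then $\delta\le\eta w$. Fix a nonzero smooth function $\chi$ supported in $[1/4,3/4]$.

We use $K\ge c/h$ disjoint intervals $I_i=[\tau_i,\tau_i+h]\subset[c,\tau^\dagger]$, where $\tau^\dagger<1$ is fixed, and the bumps
$$D_i(\tau)=\delta\,\chi\big((\tau-\tau_i)/h\big).$$
Structures are described by $(Q,\phi)$. From now on, $j$ and $m$ denote arbitrary numbers of rivals in $\{1,\dots,\bar n-1\}$. The base structure may depend on $h$.

**Lemma 4.** *Suppose that a base structure $(Q,\phi)$, Lipschitz functions $\psi_i$ and a fixed $\nu\in(0,1/2]$ satisfy the following for all $i$ and $m$, with constants independent of $h$ and $\eta$.*

*(i) $Q$ obeys the bounds defining $\mathcal Q$ with $M/2$ in place of $M$, and $c\sqrt w\le\phi'\le1/2$.*

*(ii) $\psi_i(0)=0$, $|\psi_i|\le C\delta$, $|\psi_i'|\le C\eta$, and $\phi'=\nu$ on the support of $\psi_i$.*

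*(iii) The residual $e=D_i-\psi_i\circ\rho_m$ vanishes outside a set $E\subset[c,\tau^\dagger]$ of measure at most $Cw$, and $\phi'=\nu$ within distance $cw$ of $\rho_m(E)$.*

*(iv) $\phi'=\nu$ and $\psi_i=0$ within distance $cw$ of $\rho_m([\tau^\dagger,1])$.*

*Then, for small $\eta$ and $h$, there are smooth functions $H_i$, supported in $(\tau^\dagger,1)$ and with $C^{R+1}$ norm at most $C\delta w$, such that*
$$(Q_i,\phi_i)=(Q+D_i+H_i,\ \phi+\psi_i)$$
*is a structure. For every $m$, the Kullback–Leibler divergence of its bid distribution from that of the base is at most $C\delta^2w$.*

**Proof.** For any such $H_i$, conditions (i) and (ii) make $(Q_i,\phi_i)$ a structure. Fix $m$, and let $u$ be the change in the quantile function of bids. By (2),
$$\phi_i(\rho+\tau u'/m)-\phi_i(\rho)=e+H_i-u .$$
Hence
$$\tau u'=m\Lambda\,(e+H_i-u),\qquad1\le\Lambda\le C/\sqrt w,\tag{14}$$
where $\Lambda(\tau)$ is a difference quotient of $\phi_i^{-1}$, taken to be 1 where $u'=0$.

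Consider first $[0,\tau^\dagger]$, where $u$ does not depend on $H_i$. Since $u(0)=0$, (14) gives $|u|\le\|e\|$, so $|e-u|\le C\delta\le C\eta w$. For small $\eta$, conditions (ii) and (iii) then imply $\Lambda\le2/\nu$ on $E$. From $|u|'\le m\Lambda|e|/\tau$ we get $u=0$ on $[0,c]$ and $|u|\le C\delta w$. Returning to (14),
$$|u'|\le C\delta\ \text{ on }E,\qquad|u'|\le C\delta\sqrt w\ \text{ off }E.$$

We choose $H_i$ so that the supports of the bids are unchanged. On $[\tau^\dagger,1]$, consider the linear equation $\tau u'=(m/\nu)(H_i-u)$. Its solution satisfies
$$u(1)=(\tau^\dagger)^{m/\nu}u(\tau^\dagger)+\frac m\nu\int_{\tau^\dagger}^1\tau^{m/\nu-1}H_i(\tau)\,d\tau .$$
The functions $\tau^{m/\nu-1}$ are linearly independent, so they have a fixed biorthogonal family of smooth functions with compact support in $(\tau^\dagger,1)$. A combination $H_i$ of this family, with coefficients at most $C\delta w$ in absolute value, makes $u(1)=0$ for every $m$.

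The solutions then satisfy $|u|+|u'|\le C\delta w$ on $[\tau^\dagger,1]$. By (iv), they solve the actual equilibrium equation there. By uniqueness, they describe the equilibrium.

Thus the two bid distributions have the same support, $\|u\|\le C\delta w$, and $\int(u')^2\le C\delta^2w$. The function $q'=m\phi^{-1}(S)/\tau$ has Lipschitz constant at most $C/\sqrt w$ on $[c/2,1]$. The bid $q(\tau)+u(\tau)$ has rank within $C|u(\tau)|$ of $\tau$ under the base. At that bid, the two densities therefore differ by at most $C(|u'(\tau)|+\delta\sqrt w)$.

Both densities lie in $[1/M,2M]$. So the chi-squared divergence, which bounds the Kullback–Leibler divergence, is at most $C\delta^2w$. ∎

*Reduction to Lemma 4.* Suppose that the conditions of Lemma 4 hold, and that the base and all $K$ alternatives belong to $\mathcal M$. The divergence of the whole sample is at most
$$C\bar nL\delta^2w=C\bar n\eta^2\log L,$$
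which is at most $(\log K)/10$ for small $\eta$ and large $L$.

All of these structures have the same support of valuations. On $Q(I_i)$, all except the $i$th have the same CDF and density as the base. At $v=Q_i(\tau)$ with $\tau\in I_i$,
$$|F_i(v)-F(v)|\ge c|D_i(\tau)|,\qquad|f_i(v)-f(v)|\ge c|D_i'(\tau)|-C\delta .$$
So any two of the CDFs are at least $c\eta h^{R+1}$ apart, and any two of the densities are at least $c\eta h^R$ apart.

Theorem 2.5 of Tsybakov (2009) implies the following. If $K+1$ parameters are pairwise $2s$ apart, the divergences from one of them are at most $(\log K)/10$, and $K$ is large, then every estimator errs by at least $s$ with probability at least $1/2$ under one of them. This gives the theorem. It remains to construct the bases.

*Row D.* Take $Q(\tau)=\tau$, $\phi(r)=r/2$, $\nu=1/2$, $\psi_i=0$, $I_i\subset[0.6,0.7]$ and $\tau^\dagger=0.8$. Conditions (i)–(iv) hold with $E=I_i$ and $w=h$. Since $(\tau Q_i')'=1+O(\eta)$, all the structures lie in $\mathcal Q_{lc}\times\mathcal U_b$.

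*Rows A and B.* Let $k=(R+1)/p$, with $p=1$ for row A. We take $\phi(r)=\nu r$ and make all the $\rho_m$ nearly constant on $[1/2,1]$. For this $\phi$, equations (2) and (4) read $\mathcal L_my_m=a$, with $y_m(0)=0$, where
$$\mathcal L_mu=u+\frac\nu m\,\tau u'=\frac\nu m\,\tau^{1-m/\nu}\big(\tau^{m/\nu}u\big)' .$$
These operators commute and fix constants.

Let $\bar m$ be the smallest odd integer with $\bar m\ge\bar n$. Define
$$Y(\tau)=1-(1-2\tau)_+^{\bar m+R+2},\qquad a_0=\prod_{n=1}^{\bar m}\mathcal L_nY,\qquad Y_m=\prod_{n\le\bar m,\ n\ne m}\mathcal L_nY .$$
As $\nu\to0$, we have $Y_m\to Y$ in $C^1$ and $a_0/\tau\to Y/\tau$ in $C^R$. Also $Y/\tau\ge1$. Fix a small $\nu$, and then a small $\gamma_0$, both depending only on $(R,\bar n)$.

Let $\gamma=\gamma_0h^{k-1}$, $Q(0)=0$ and $Q'=a_0/\tau+\gamma$. Condition (i) holds if $M_0$ is large. The equilibrium is
$$y_m=Y_m+\gamma b_m\tau,\qquad b_m=m/(m+\nu).$$
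In particular, $\rho_m=(1+\gamma b_m\tau)/m$ on $[1/2,1]$.

Take $I_i\subset[0.6,0.7]$, $\tau^\dagger=0.8$, and
$$\psi_i(r)=\sum_{j=1}^{\bar n-1}D_i\Big(\frac{jr-1}{\gamma b_j}\Big).$$
The $j$th term is supported on an interval of length at most $Cw$ inside $[1/j,(1+\gamma)/j]$. These sets are separated for small $\gamma_0$. We have $|\psi_i'|\le C\delta/w\le C\eta$ and $|\psi_i^{(p)}|\le C\delta/w^p=C\eta$. Thus (ii) and (iv) hold, and the residual vanishes on $[1/2,1]$. For $M_0\ge2/\nu$ and small $\eta$, all the utility functions lie in $\mathcal U_p\cap\mathcal U_b$.

To verify (iii), note that on $[0,1/2]$
$$Y_m=1-(1-2\tau)^{R+3}\,\Pi_m(\tau),$$
where $\Pi_m$ is a polynomial of degree at most $\bar m-1$ with $\Pi_m(0)=1$. By Rolle's theorem and the second expression for $\mathcal L_n$, each operator applied to $(1-2\tau)^{\bar m+R+2}$ increases the number of distinct zeros in $(0,1/2)$ by at least one. So $\Pi_m$ has $\bar m-1$ simple zeros there, and no others. As $\bar m-1$ is even, $Y_m\le1$ on a left neighborhood of $1/2$.

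Now suppose that $\tau<1/2$ and that $\rho_m(\tau)$ lies in the support of the $j$th term. Then $Y_m(\tau)=m/j+O(\gamma)$. There are three cases.

- If $j<m$, this is impossible, because $Y_m$ is close to $Y\le1$.
- If $j>m$, then $\tau$ lies in a fixed interval, away from $0$ and $1/2$, on which $Y'\ge c$ and hence $y_m'\ge c$.
- If $j=m$, then $1<Y_m(\tau)\le1+\gamma$, because $\tau<0.6$. So $\tau$ lies in a small fixed neighborhood of a simple zero of $\Pi_m$, on which $|y_m'|\ge c$.

The set of such $\tau$ therefore lies in $[c,1/2]$ and has measure at most $Cw$. This proves (iii).

*Row C.* Here $w=h^2$. Take $Q(\tau)=\tau$, $\nu=1/2$ and $t_0=(1+\theta_0)/2$. Let $\zeta\le(1-t_0)/4$ be a small constant, chosen below, and put $\tau^\dagger=t_0+3\zeta$. Let $I_i$ start at $t_0+\zeta+2(i-1)h$, for $1\le i\le\zeta/(2h)$. Write $\ell_m=\tau-y_m\ge0$, so that $S_m'=\ell_m/\tau\in[0,1]$.

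We build $\phi$ in stages $m=\bar n-1,\dots,1$, starting from $\phi(r)=r/2$. At stage $m$, keep the current $y_m$ on $[0,t_0]$ and the current $\phi$ on $[0,\rho_m(t_0)]$. Continue $y_m$ on $[t_0,1]$ by
$$\tau y_m'=\kappa(\tau)\,\ell_m,\qquad\kappa=\begin{cases}2m&\text{on }\bigcup_iI_i\cup[t_0+2\zeta,1],\\1/h&\text{elsewhere.}\end{cases}$$
Set $\phi'(\rho_m(\tau))=m/\kappa(\tau)$ for $\tau\in[t_0,1]$, and $\phi'=1/2$ above $\rho_m(1)$. Then (4) holds with $S_m=\phi(\rho_m)$, so $y_m$ is the equilibrium for the new $\phi$.

All the $\rho$'s are continuous and increasing. By Lemma 1(b), those from earlier stages never exceed $\rho_m(\theta_0)$. They are therefore unaffected by stage $m$, and $\phi'=1/2$ on $\rho_m([\theta_0,t_0])$. The final $\phi$ has $h\le\phi'\le1/2$, so (i) holds.

On $[\theta_0,t_0]$ we have $\ell_m'=1-2m\ell_m/\tau$. Hence, with $c$ independent of $\zeta$,
$$\ell_m\ge c\quad\text{and}\quad\rho_m'\ge c\quad\text{on the second half of }[\theta_0,t_0].\tag{15}$$

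The slope of $\phi$ is $1/2$ from $\rho_m(t_0+2\zeta)$ to $\rho_{m-1}(t_0)$, the latter read as $\infty$ for $m=1$. The set $\rho_m([\tau^\dagger,1])$ lies at distance at least $c$ from both ends of this interval. For the lower end this follows from Lemma 1(c), and for the upper end from Lemma 1(b) and (15). The functions $\psi_i$ defined below vanish on this interval, so (iv) holds.

On $[t_0,t_0+2\zeta]$ we have $1-2\ell_m/h\le\ell_m'\le1$, so $\ell_m\ge h/2$. Outside the $I_i$ we also have $\ell_m'\le1-\ell_m/h$. For small $h$, it follows that $\ell_m\le2h$ at the start of $I_1$. Then $\ell_m\le3h$ on $I_1$, and $\ell_m\le h+2h\exp(-1)\le2h$ at the start of $I_2$. By induction, $\rho_m'=2\ell_m/\tau$ lies between $ch$ and $Ch$ on every $I_i$.

Define $\psi_i(\rho_m(\tau))=D_i(\tau)$ for $\tau\in I_i$ and all $m$, and $\psi_i=0$ elsewhere. The intervals $\rho_m(I_i)$ are disjoint and have lengths of order $w$. The slope of $\phi$ on them is $1/2$, and the support of $\psi_i$ stays at distance $cw$ from their ends. Also $|\psi_i'|\le C\delta/h^2\le C\eta$. This gives (ii).

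The residual for size $j$ is nonzero only if $\rho_j(\tau)\in\rho_m(I_i)$ for some $m>j$. By Lemma 1(a) and (b), such $\tau$ lie in $[c,\theta_0]$. To prove (iii), it suffices to show that $\ell_j\ge c$ at these points, since then $\rho_j'=2\ell_j/\tau\ge c$.

Put $b=j/m$ and $\Delta(\tau)=S_m(\tau)-S_j(b\tau)$. By (4),
$$\tau\Delta'=(1-b)\,\ell_m(\tau)-j\big(\rho_m(\tau)-\rho_j(b\tau)\big).$$
The right side is positive where $\Delta<0$, so $\Delta\ge0$.

For $\tau$ in the last quarter of $[\theta_0,t_0]$, (15) shows that $\ell_m(\tau)\ge c$ and that $\phi'=1/2$ on $[\rho_m(\tau)-c,\rho_m(\tau)]$. Whenever $\Delta$ is below a small constant there, we have $\rho_m(\tau)-\rho_j(b\tau)=2\Delta$, and so $\Delta'\ge c$. Hence $\Delta(t_0)\ge c_1$ for some $c_1>0$ independent of $h$ and $\zeta$. Choose $\zeta\le c_1/4$.

If $\rho_j(\tau)\in\rho_m(I_i)$, then $S_j(\tau)\ge S_m(t_0)\ge S_j(bt_0)+c_1$. Since $0\le S_j'\le1$, this gives $\tau\ge bt_0+c_1$. On the other hand,
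$$y_j(\tau)\le j\rho_m(t_0+2\zeta)\le bt_0+2\zeta .$$
Therefore $\ell_j(\tau)\ge c_1/2$, which proves (iii). Finally, $Q_i\in\mathcal Q_{lc}$ as in row D. ∎
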